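# Optimal Fixed Actions for Robust Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust computation-aware Gaussian process (RCaGP) down-weights outliers and compresses $n$ observations into $i$ linear combinations, called actions. Its influence function is bounded, but so is that of a posterior that ignores the data. We ask how much clean data $i$ actions can retain, and which actions retain the most. Suppose that each observation is a gross outlier with probability $\epsilon$ and that the actions are fixed before the noise is drawn. Up to a factor $1+O(\epsilon+i/n)$, the largest effective sample size is $n(1-\epsilon)^{n/i}$ for $i\ge\epsilon n$ and $i/(e\epsilon)$ for $i\le\epsilon n$. With equal inlier weights we obtain an exact bound, which only averages over disjoint blocks can attain. The block format, introduced to save computation, thus contains the best of all fixed action matrices. We derive the optimal learning curve for Matérn-type kernels. We also show that blocks are optimal within a factor $e+2$ for every noise distribution, and that label-dependent actions gain about $1/\epsilon$ observations per nat of information about the outlier locations.

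## 1 Introduction

Sinaga, Martinelli and Kaski [1] built RCaGP from the robust conjugate GP [2] and the computation-aware GP [3, 4]. They argue that approximation and contamination interact, and they bound the influence of an outlier on the posterior. Such a bound limits how far a bad observation can move the posterior. It does not say how many good observations still contribute.

The two are linked, because RCaGP inflates the noise variance of an outlier, and every action that touches the outlier inherits this variance. A wide action averages many observations but is probably contaminated. A narrow action is probably clean but averages little. Overlapping actions can be combined to cancel an outlier, as in an error-correcting code, so one might expect a good dense action matrix to escape this trade-off. We prove that none does.

**Contributions.** This work

1. **(Exact optimum)** determines the largest effective sample size of $i$ fixed actions under gross outliers, including the constant $1/e$, and characterizes the actions that attain it.
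2. **(Learning curve)** converts this into matching bounds on the posterior variance. Under gross contamination, the usual nonparametric rate requires $i\gtrsim\epsilon n$ fixed actions.
3. **(Scope)** proves constant-factor optimality of blocks for arbitrary noise, including outliers of finite size, and bounds what label-dependent actions can gain.

## 2 Background

**Robust weights.** Fix inputs $x_1,\dots,x_n$ and a prior $\mathcal{GP}(m,k)$ with kernel matrix $K$ and RKHS $\mathcal H$. Let $r_j=y_j-m(x_j)$, and let $\sigma^2$ be the nominal noise variance. The weight function of [1, 2], with learning rate $\beta$ and threshold $c$, produces working variances and corrected residuals

$$D_j=D_0\Big(1+\frac{r_j^2}{c^2}\Big),\qquad z_j=r_j+\frac{2\sigma^2r_j}{c^2+r_j^2},\qquad D_0=\frac{\sigma^4}{2\beta^2}.$$

In the notation of [1], $D=\operatorname{diag}(D_j)$ is $\sigma^2_{\rm noise}J_w$ and $z$ is $y-m_w$. All hyperparameters are held fixed.

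**Actions.** Let $S\in\mathbb R^{n\times i}$ have rank $i$. With $k_x=(k(x,x_j))_j$ and $C=S(S^\top(K+D)S)^{-1}S^\top$, the RCaGP mean and variance are

$$\hat\mu(x)=m(x)+k_x^\top Cz,\qquad \hat k(x,x)=k(x,x)-k_x^\top Ck_x .$$

They depend on $S$ only through its column space $V$. Define the *retained precision*

$$B_V(D)=S(S^\top DS)^{-1}S^\top ,$$

with $B_{\{0\}}=0$. Since $u^\top B_V(D)u=\max_{v\in V}\{2u^\top v-v^\top Dv\}$, this matrix decreases in $D$ and is at most $D^{-1}$. Writing $h_X=(h(x_j))_j$, the Woodbury identity gives

$$\hat k(x,x)=\max_{h\in\mathcal H}\big\{2h(x)-\|h\|_{\mathcal H}^2-h_X^\top B_V(D)h_X\big\}.\tag{1}$$

We call actions *fixed* if they do not depend on the noise or on the outlier locations. They may depend on the inputs, the kernel and the contamination rate. Inducing-point actions and eigenvectors of $K$ are examples.

## 3 The Effective Sample Size of RCaGP

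### 3.1 Gross outliers

Let $O\subseteq\{1,\dots,n\}$ contain each index independently with probability $\epsilon\in(0,1)$, and write $q=1-\epsilon=e^{-\tau}$. For $j\notin O$ we observe $f(x_j)$ plus independent $\mathcal N(0,\sigma^2)$ noise. For $j\in O$ we observe $m(x_j)+M\xi_j$ with $\xi_j\neq0$. The *gross limit* is $M\to\infty$. Put

$$V_O=\{v\in V: v_j=0\text{ for all }j\in O\},\qquad J=\operatorname{supp}V_O ,$$

where the support of a subspace is the set of coordinates on which it does not vanish identically.

**Lemma 3.1.** *In the gross limit, $B_V(D)$, $\hat\mu$ and $\hat k$ converge to the same quantities computed with $V_O$ in place of $V$. The limits depend on the data only through $O$ and $(y_j)_{j\in J}$.*

The proof is in Appendix A. In the gross limit we let $D_j$ denote, for every $j$, the working variance that observation $j$ would have if it were clean. Given $f$, these variables are independent of each other and of $O$.

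### 3.2 Counting retained observations

Given reference variances $s_j>0$ and a random retained precision $B$, define

$$n_{\rm eff}=\min\Big\{\sum_j\pi_j:\ \mathbb EB\preceq\operatorname{diag}(\pi_j/s_j)\Big\}=\max\big\{\mathbb E\operatorname{tr}(GB):\ G\succeq0,\ G_{jj}\le s_j\big\}.\tag{2}$$

The two forms agree by semidefinite duality, since both programs are strictly feasible.

Let $k_\pi$ be the posterior variance of an ordinary GP that receives $\pi_j$ (possibly fractional) replicates of variance $s_j$ at $x_j$. Taking expectations in (1), a minimizing $\pi$ satisfies

$$\mathbb E\,\hat k(x,x)\ \ge\ k_\pi(x,x)\quad\text{for every kernel and every }x.$$

On average, then, RCaGP is no more certain than a GP with $n_{\rm eff}$ observations.

### 3.3 Block actions

A *$b$-block space* is spanned by $i$ vectors with disjoint supports of size $b\le n/i$, whose nonzero entries are $\pm s_j^{-1/2}$. For equal reference variances these are signed block averages. They fit the sparse format of [1, 4], with zeros in the unused positions.

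A block survives with probability $q^b$, which suggests the benchmark

$$N^*=i\max_{0\le b\le n/i}bq^b=\begin{cases}n\,q^{n/i},& i\ge\tau n,\\[2pt] i/(e\tau),& i\le\tau n.\end{cases}$$

The maximizer is $b^*=\min\{n/i,\,1/\tau\}$.

## 4 Theoretical Analysis

Our main result says that overlapping actions cannot beat this benchmark. The variability of the inlier weights enters through

$$\bar D_j=\mathbb ED_j,\qquad \rho=\max_j\ 2\operatorname{Var}(D_j)\,\bar D_j^{\,2}/D_0^4 .$$

If $f-m$ is bounded, then $\rho$ is bounded independently of $n$, and $\rho=O(c^{-4})$ as $c\to\infty$.

**Proposition 4.1 (Gross outliers).** *Let $D_1,\dots,D_n\ge D_0$ have finite variances and be independent of each other and of $O$. Let $V$ be a fixed subspace of dimension $i$, and take $B=B_{V_O}(D)$ and $s_j=\bar D_j$ in (2).*

*(a) $n_{\rm eff}\le q^{-\rho}\,(1+\rho i/n)\,N^*$.*

*(b) A $b$-block space has $n_{\rm eff}\ge ibq^b$.*

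*(c) If $\rho=0$, then $n_{\rm eff}=N^*$ if and only if $b^*$ is an integer and $V$ is a $b^*$-block space.*

For $\epsilon\le1/2$, the choice $b=\lfloor b^*\rfloor$ loses at most a factor $1-1/b^*$. Hence, for bounded $\rho$,

$$\max_V n_{\rm eff}=\big(1+O(\epsilon+i/n)\big)N^* .$$

When $i<\tau n$, the optimal blocks use about $i/\tau$ observations and leave the rest untouched. Allowing $V$ to depend on $M$ does not help (Appendix A).

The proof, in Appendices B and C, lets outliers arrive in continuous time. Each arrival in the current support removes one dimension and some information. A space holding much information per dimension loses information quickly, and a space holding much information loses dimensions quickly. These statements become two linear differential inequalities, and blocks satisfy both with equality when $\rho=0$.

We next translate the result into a learning curve. On the torus $\mathbb T^d$, let $k$ be stationary with Fourier eigenvalues $\Lambda_\omega\asymp(1+|\omega|)^{-2\nu-d}$, $\nu>0$. Put

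$$L(p)=\sum_{\omega\in\mathbb Z^d}\frac1{\Lambda_\omega^{-1}+p}\ \asymp\ p^{-2\nu/(2\nu+d)}\qquad(p\ge1).$$

**Proposition 4.2 (Learning curve).** *Consider RCaGP in the gross limit. In (a) and (b), condition on $f$ and let $D_-\le\bar D_j\le D_+$.*

*(a) For all inputs and fixed actions, $\mathbb E\int\hat k(x,x)\,dx\ge L(n_{\rm eff}/D_-)$.*

*(b) Fix $\epsilon$ and $b$, and let $i=r^d\to\infty$. Suppose that each of the $i$ cubes of side $1/r$ tiling $\mathbb T^d$ contains a translate of one pattern of $b$ inputs. Averaging each translate gives*
$$\mathbb E\int\hat k(x,x)\,dx\le(1+o(1))\,L(ibq^b/D_+).$$

*(c) If $f\sim\mathcal{GP}(m,k)$, then for all inputs and all fixed actions independent of $f$,*
$$\mathbb E\|\hat\mu-f\|_{L^2}^2\ge L\big(i/(\tau\sigma^2)\big).$$

Suppose that $D_-=D_+=\bar D$, that $\epsilon\le1/2$, and that the inputs form a regular grid refining these cubes with $n\ge i/\tau$. Then the smallest expected integrated variance is $L(i/(e\tau\bar D))$, up to a factor $1+O(\epsilon)+o(1)$.

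Part (c) shows that the loss affects the actual error as well as the reported variance. Squared error of order $n^{-2\nu/(2\nu+d)}$ requires $i\gtrsim\tau n$. On clean data, order $n^{d/(2\nu+d)}$ eigenvector actions suffice for the minimax contraction rate [5, 6]. The proof is in Appendix E.

The next result takes no limit and allows any distribution of working variances.

**Proposition 4.3 (Arbitrary noise).** *Let $D_1,\dots,D_n>0$ be i.i.d. with $\mathbb E[1/D_1]<\infty$. Take $B=B_V(D)$ and $s_j=1$ in (2), and put*

$$g(b)=\mathbb E\,\frac{b^2}{D_1+\dots+D_b},\qquad g^*=\max_{1\le b\le\lfloor n/i\rfloor}g(b).$$

*Then, over fixed subspaces of dimension $i$,*

$$i\,g^*\ \le\ \max_V n_{\rm eff}\ \le\ (e+2)\,i\,g^* .$$

*The lower bound is achieved by a block space. If $i$ divides $n$, the constant improves to $e+1$.*

Up to a universal constant, optimizing over all $n\times i$ matrices therefore reduces to choosing one integer. The proof (Appendix D) compares the contribution of each coordinate with that of a block of suitable size.

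## 5 Label-Dependent Actions

The actions in [1] are trained on the labels, so they can learn to avoid outliers. The next proposition measures how much they have to learn.

**Proposition 5.1.** *Let $V$ be a random subspace of dimension at most $i$, depending on the data in any way. Let $I$ be the mutual information between $V$ and $O$, in nats. Take $B=B_{V_O}(D)$ and $s_j=D_0$ in (2). Then*

$$n_{\rm eff}\ \le\ \mathbb E|J|\ \le\ \frac{(\sqrt i+\sqrt I)^2}{\tau}.$$

*Conversely, if $D=D_0\mathrm{Id}$ and $0<p<1$, there is a single action with $I\le n\epsilon\log\frac1{1-p}$ and $n_{\rm eff}\ge npq$.*

The two statements match to leading order when $\epsilon,p\to0$ and $I/i\to\infty$. In that regime each nat is worth $1/\epsilon$ observations. Retaining $\delta n$ observations with $o(n)$ actions requires $(1-o(1))\delta\tau n$ nats about the outlier set, whatever the training objective. The proof is in Appendix F.

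## 6 Related Work

**Computation-aware GPs** were introduced in [3], and block actions were adopted in [4] to obtain linear-time inference. The rates in [5, 6] concern uncontaminated Gaussian noise. The robustness results of [1, 2] bound the influence of one outlier. Bianco and Klein [16] give upper bounds on the effect of contamination on low-rank predictive processes. These works give no converse over all fixed actions under contamination.

**Linear compression under impulsive noise** is the closest earlier problem. Vovnoboy and Wiesel [7] compress a contaminated linear model with a matched filter supplemented by Gaussian rows. They benchmark it against an oracle that knows the noise variances, and leave optimization of the compression matrix open. For a regression matrix $H$, their oracle has Fisher information $H^\top B_V(D)H$. Our results therefore bound its expected trace for every compression matrix. For a location parameter, under the criterion of expected oracle information, they solve the design problem: exactly in the case of Proposition 4.1(c), and within $e+2$ in general. Pakrooh et al. [8] study Fisher information under random compression with Gaussian noise, and Wu and Verdú [9] study optimal measurement rates for recovering sparse vectors.

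**Sampling arguments** already give the order $i/\epsilon$ in the gross limit. The sampling lemma of Karger, Klein and Tarjan [10], applied to the rows of $S$, yields $\mathbb E|J|\le iq/\epsilon$. For small $\epsilon$ this exceeds the true value of $\max_V n_{\rm eff}$ by a factor of at least about $e$. It does not identify optimal actions or apply to finite outliers. Appendix F combines that lemma with an information inequality in the style of Russo and Zou [13]. Exponential clocks come from the correlation-gap argument of Călinescu et al. [11], and leave-one-out identities are standard in random matrix theory. The function $L$ appears in the learning-curve bound of Opper and Vivarelli [12]. Blocks themselves are classical in group testing [15] and median-of-means estimation [17]. Our contribution is their optimality among all linear compressions.

## 7 Worked Examples

The examples below are closed-form calculations.

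### 7.1 Gross outliers

Take $i=25$ and $\epsilon=0.1$, two values used in [1], and let $\rho=0$. The table gives effective sample sizes for fixed actions.

| $n$ | 100 | 250 | 500 | 1000 | 2500 |
|---|---|---|---|---|---|
| Upper bound $N^*$ | 65.6 | 87.3 | 87.3 | 87.3 | 87.3 |
| Blocks of the best integer size | 65.6 | 87.2 | 87.2 | 87.2 | 87.2 |
| Blocks covering all the data | 65.6 | 87.2 | 60.8 | 14.8 | 0.07 |

If the blocks must cover all the data, collecting more data eventually lowers the effective sample size. If any $i$ rows of $S$ are independent, as for Gaussian actions, then $V_O=\{0\}$ as soon as $|O|\ge i$.

### 7.2 Outliers of finite size

Let $D_j=\Delta\ge1$ with probability $\epsilon\le1/2$, and $D_j=1$ otherwise. Then

$$\max\Big\{bq^b,\frac b{1+\epsilon\Delta}\Big\}\le g(b)\le\min\Big\{b,\ bq^b+\frac{2b}{\epsilon\Delta}\Big\}.$$

The lower bound uses Jensen's inequality. For the upper bound, the number $X$ of outliers in a block satisfies $\mathbb E[X^{-1};X\ge1]\le2\,\mathbb E[(X+1)^{-1}]\le2/(b\epsilon)$. Proposition 4.3 gives, with universal constants,

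$$\max_Vn_{\rm eff}\asymp\min\Big\{n,\ \frac i\epsilon+\frac n{\epsilon\Delta}\Big\}.$$

The gross limit thus has the correct order once the variance inflation exceeds $n/i$.

### 7.3 Heavy tails

Let $f=m$, and let the noise be Student-$t$ with $a$ degrees of freedom. For $a>2$ we have $b/\mathbb ED_1\le g(b)\le b/D_0$. For $a<2$ we have $1-\mathbb Ee^{-\theta D_1}\asymp\theta^{a/2}$ on $(0,1]$ and $\mathbb Ee^{-\theta D_1}\le e^{-\theta D_0}$, so

$$g(b)=b^2\int_0^\infty(\mathbb Ee^{-\theta D_1})^b\,d\theta\asymp b^{2-2/a}.$$

Consequently,

$$\max_Vn_{\rm eff}\asymp\begin{cases}n,&a>2,\\ i\,(n/i)^{2-2/a},&1<a<2,\\ i,&a\le1.\end{cases}$$

The upper bounds hold for every $f$, because shifting symmetric unimodal noise increases $D_j$ stochastically. Under Cauchy noise, no fixed action matrix improves on a subsample of $i$ points by more than a constant factor.

## 8 Conclusion

Under gross contamination, a fixed action retains at most about $1/(e\epsilon)$ observations, and disjoint block averages reach this limit. Blocks remain optimal within a universal factor for any i.i.d. working variances. Substantial further gains require actions that carry information about the labels.

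**Limitations.** The sharp constant is proved in the gross limit. At finite magnitudes we have only Proposition 4.3, whose constant we do not claim is optimal. We treat $c$ as fixed, whereas [1] uses an empirical quantile. For any rule that keeps $c$ bounded as $M\to\infty$, monotonicity in $D$ still gives $n_{\rm eff}\le N^*$ with reference variance $D_0$. Proposition 5.1 constrains trained actions, but it does not say what ELBO training finds, and our results do not contradict the experiments in [1].

---

# Supplementary Material

- Appendix A treats the gross limit.
- Appendix B contains two lemmas on a single working variance.
- Appendices C and D prove Propositions 4.1 and 4.3.
- Appendix E proves Proposition 4.2.
- Appendix F proves Proposition 5.1.

## A The Gross Limit

*Proof of Lemma 3.1:* Let $h=h(M)\in\mathbb R^n$ be such that $h_j$ is independent of $M$ for $j\notin O$ and $h^\top D^{-1}h$ is bounded. Both $z$ and any constant vector qualify. The vector $v=Ch$ is the unique element of $V$ with

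$$u^\top(K+D)v=u^\top h\quad\text{for all }u\in V .\tag{S1}$$

Taking $u=v$ and applying Cauchy–Schwarz gives $v^\top Dv\le h^\top D^{-1}h$. So $v$ is bounded and $v_j\to0$ for $j\in O$. Every limit point of $v$ therefore lies in $V_O$.

For $u\in V_O$, neither $u^\top(K+D)$ nor $u^\top h$ depends on $M$. Every limit point thus solves (S1) with $V_O$ in place of $V$. That solution is unique and involves only $(h_j,D_j)_{j\in J}$. Taking $h=z$ and $h=k_x$ gives the claims for $\hat\mu$ and $\hat k$. Setting $K=0$ gives the claim for $B_V(D)$. ∎

**Actions that depend on $M$.** At finite $M$, the map $(V,G)\mapsto\mathbb E\operatorname{tr}(GB_V(D))$ is continuous on a compact set and decreases in $M$. Its superlevel sets are therefore compact and nested. If they are nonempty for every $M$, so is their intersection. Hence the maxima decrease to the maximum of the limit.

## B Leave-One-Out Lemmas

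Write $G=UU^\top$, where the rows of $U$ satisfy $\|u_j\|\le1$. For a subspace $W$, put $B=B_W(D)$ and $F(W)=\operatorname{tr}(U^\top BU)$. For $\lambda\ge0$ define

$$\alpha_j(\lambda)=\mathbb E\frac{D_j}{\lambda+D_j},\qquad \chi_j(\lambda)=\mathbb E\frac1{\lambda+D_j},\qquad \zeta_j(\lambda)=\mathbb E\frac{D_j}{(\lambda+D_j)^2}.$$

**Lemma B.1.** *Let the $D_j>0$ be independent with $\mathbb E[1/D_j]<\infty$, and let $W$ be deterministic. For each $j\in\operatorname{supp}W$ there are $\lambda_j\ge0$ and a vector $a_j$, both functions of $(D_l)_{l\ne j}$, such that*

$$B_{jj}=\frac1{\lambda_j+D_j},\qquad (BU)_j=\frac{a_j}{\lambda_j+D_j},$$

*where $(BU)_j$ denotes row $j$. With sums over $\operatorname{supp}W$, and $\alpha_j,\chi_j,\zeta_j$ evaluated at $\lambda_j$,*

$$\dim W=\mathbb E\sum\alpha_j,\qquad \mathbb EF(W)=\mathbb E\sum\chi_j\langle u_j,a_j\rangle=\mathbb E\sum\zeta_j\|a_j\|^2,\tag{S2}$$

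$$\mathbb EF(W)\le\mathbb E\sum\chi_j^2/\zeta_j,\tag{S3}$$

$$\mathbb E\sum\big[F(W)-F(W_{\{j\}})\big]=\mathbb E\sum\chi_j\|a_j\|^2.\tag{S4}$$

*Proof:* Let $T$ be a basis matrix of $W$, with rows $t_l^\top$. The matrix $A=t_jt_j^\top+\sum_{l\ne j}D_lt_lt_l^\top$ is positive definite, and $\theta=t_j^\top A^{-1}t_j\in(0,1]$. By the Sherman–Morrison formula,

$$t_j^\top(T^\top DT)^{-1}=\frac{t_j^\top A^{-1}}{1+(D_j-1)\theta}.$$

So we may take $\lambda_j=1/\theta-1$ and $a_j=\theta^{-1}U^\top TA^{-1}t_j$.

Since $\operatorname{tr}(DB)=\dim W$ and $BDB=B$,

$$\dim W=\sum D_jB_{jj},\qquad F(W)=\sum\langle u_j,(BU)_j\rangle=\sum D_j\|(BU)_j\|^2 .$$

All terms are integrable because $F(W)\le\sum_j1/D_j$. Integrating the $j$th term over $D_j$ gives (S2). Combining the two expressions for $\mathbb EF(W)$ gives

$$\mathbb EF(W)=\mathbb E\sum\big[2\chi_j\langle u_j,a_j\rangle-\zeta_j\|a_j\|^2\big].$$

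Each bracket is at most $\chi_j^2/\zeta_j$, which proves (S3).

Finally, $B$ is the reproducing kernel of $W$ for the inner product $v^\top Dv'$. Imposing $v_j=0$ therefore gives

$$B_{W_{\{j\}}}(D)=B-\frac{Be_je_j^\top B}{B_{jj}}.\tag{S5}$$

So $F(W)-F(W_{\{j\}})=\|a_j\|^2/(\lambda_j+D_j)$, and (S4) follows. ∎

**Lemma B.2.** *Let the scalar variable $D$ satisfy $\mathbb ED=1$, $\operatorname{Var}D=v$ and $D\ge\gamma>0$. If $\rho\ge2v/\gamma^4$, then for all $\lambda\ge0$,*

$$\chi^2\le\alpha(\chi+\rho\zeta),\qquad \chi^2\le\zeta(1+\rho\alpha).$$

*Proof:* Put $\ell=\lambda+1$. Since $\gamma\le1$, we have $\lambda+D\ge\gamma\ell$. Jensen's inequality gives $\chi\ge1/\ell$. Also $\alpha\ge\gamma\chi$ and $\zeta\ge\gamma\chi^2$, so $\chi^3\le\alpha\zeta/\gamma^2$.

Using $\mathbb E(1-D)=0$,

$$\chi-\alpha=\mathbb E\Big[(1-D)\Big(\frac1{\lambda+D}-\frac1\ell\Big)\Big]=\mathbb E\frac{(1-D)^2}{\ell(\lambda+D)}\le\frac v\gamma\chi^2 .$$

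Thus $\chi(\chi-\alpha)\le v\alpha\zeta/\gamma^3\le\rho\alpha\zeta$, which is the first claim. In the same way,

$$\chi^2-\zeta\le\mathbb E\frac{1-D}{(\lambda+D)^2}=\mathbb E\Big[(1-D)^2\Big(\frac1{\ell(\lambda+D)^2}+\frac1{\ell^2(\lambda+D)}\Big)\Big]\le\frac{2v}{\gamma^2}\chi^3\le\rho\alpha\zeta .\qquad∎$$

## C Optimality of Blocks under Gross Outliers

*Proof of Proposition 4.1:* Let $\bar D=\operatorname{diag}(\bar D_j)$. Replace $S$, $D$ and $G$ by $\bar D^{1/2}S$, $\bar D^{-1}D$ and $\bar D^{-1/2}G\bar D^{-1/2}$. This preserves $\operatorname{tr}(GB)$. We may therefore assume $\mathbb ED_j=1$ and $G_{jj}\le1$. Lemma B.2 then applies to every coordinate, with $\gamma=D_0/\bar D_j$ and the stated $\rho$.

**Part (a).** Give the indices independent exponential clocks of rate one, independent of $D$. Let $O_t$ be the set of clocks that have rung by time $t$. Then $O_\tau$ has the law of $O$. For any function $\Psi$ on subsets,

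$$\frac d{dt}\mathbb E\Psi(O_t)=\mathbb E\sum_j\big[\Psi(O_t\cup\{j\})-\Psi(O_t)\big].$$

Put

$$\Phi(t)=\mathbb EF(V_{O_t}),\qquad \kappa(t)=\mathbb E\dim V_{O_t},\qquad J_t=\operatorname{supp}V_{O_t}.$$

Adding $j\notin J_t$ changes nothing, while adding $j\in J_t$ lowers the dimension by one. Applying Lemma B.1 conditionally on $O_t$, we obtain

$$-\kappa'=\mathbb E|J_t|,\qquad -\Phi'=\mathbb E\sum_{j\in J_t}\chi_j\|a_j\|^2 .$$

By (S3), the second inequality of Lemma B.2, and (S2),

$$\Phi\le\mathbb E\sum_{j\in J_t}(1+\rho\alpha_j)=-\kappa'+\rho\kappa.\tag{S6}$$

Let $b=b^*$. By the arithmetic–geometric mean inequality and the first inequality of Lemma B.2,

$$2b\chi_j\langle u_j,a_j\rangle\le(\chi_j+\rho\zeta_j)\|a_j\|^2+\frac{b^2\chi_j^2}{\chi_j+\rho\zeta_j}\le(\chi_j+\rho\zeta_j)\|a_j\|^2+b^2\alpha_j .$$

Summing over $j\in J_t$ and using (S2),

$$2b\Phi\le-\Phi'+\rho\Phi+b^2\kappa.\tag{S7}$$

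In terms of $\tilde\Phi=e^{-\rho t}\Phi$ and $\tilde\kappa=e^{-\rho t}\kappa$, inequalities (S6) and (S7) read

$$\tilde\kappa'+\tilde\Phi\le0,\qquad \tilde\Phi'+2b\tilde\Phi-b^2\tilde\kappa\le0 .$$

For $0\le t\le\tau$, write $s=\tau-t$ and define

$$H(t)=e^{-bs}\big[(1-bs)\tilde\Phi(t)+b^2s\,\tilde\kappa(t)\big].$$

Differentiating,

$$H'(t)=e^{-bs}\Big[(1-bs)\big(\tilde\Phi'+2b\tilde\Phi-b^2\tilde\kappa\big)+b^2s\big(\tilde\kappa'+\tilde\Phi\big)\Big]\le0,\tag{S8}$$

because $0\le bs\le b\tau\le1$.

We have $\kappa(0)=i$, and (S6) gives $\Phi(0)\le n+\rho i$. Moreover $(1-b\tau)n+b^2\tau i=ib$, both for $b=n/i$ and for $b=1/\tau$. Hence

$$q^\rho\Phi(\tau)=H(\tau)\le H(0)\le q^b\big[ib+(1-b\tau)\rho i\big].$$

If $b=1/\tau$, the right side is $N^*$. If $b=n/i$, it is at most $(1+\rho i/n)N^*$. Maximizing over $G$ proves (a).

**Part (b).** Take $G=uu^\top$, where $u_j$ is the sign of the block entry at $j$, and $u_j=0$ outside the blocks. A block without outliers contributes $b^2/\sum_{j\in\text{block}}D_j$ to $F$. By Jensen's inequality this has mean at least $b$. Each block is free of outliers with probability $q^b$.

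**Part (c).** Sufficiency follows from (a) and (b). For necessity, note that $\rho=0$ means $D=\mathrm{Id}$ after normalization. So $B_W(D)$ is the orthogonal projection $P$ onto $W$, with $\alpha_j=\chi_j=P_{jj}$ and $\zeta_j=\chi_j^2$.

Suppose that $\Phi(\tau)=N^*$ for some $G$. Then $H'\equiv0$. Both coefficients in (S8) are positive for $0<t<\tau$, so (S6) and (S7) are equalities there. Every subset of indices has positive probability at such a time. Hence the termwise bounds behind (S3) and (S7) are equalities for every $W=V_O$ and every $j\in\operatorname{supp}W$.

Equality in the first forces $\chi_j\|a_j\|=1$, and equality in the second forces $\|a_j\|=b$. So, for every $O$, the diagonal entries of the projection onto $V_O$ lie in $\{0,1/b\}$.

Let $P$ now be the projection onto $V$, and let $j,l\in\operatorname{supp}V$. Applying the last statement to $O=\emptyset$ and $O=\{j\}$, equation (S5) gives

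$$1/b-bP_{jl}^2\in\{0,1/b\}.$$

Thus $P_{jl}\in\{0,\pm1/b\}$. The inner product of rows $j$ and $l$ of $P$ is $P_{jl}$, so any two nonzero rows are orthogonal or parallel. Grouping parallel rows makes $P$ block diagonal. Each nonzero block is a rank-one projection with entries $\pm1/b$. It has trace one, so its size is $b$, and there are $i$ such blocks. ∎

## D Arbitrary Noise

*Proof of Proposition 4.3:* The lower bound follows by taking a $b$-block space and the matrix $G$ of Appendix C, part (b).

For the upper bound, fix $\lambda>0$ and an integer $b\ge1$. Put

$$\Theta=\prod_{j\le b}(\lambda+D_j)^{-1},\qquad \Sigma=\sum_{j\le b}D_j .$$

Then $\mathbb E\Theta=\chi^b$. Since $\mathbb E(\lambda+D_1)^{-2}\le\chi/\lambda$, we also have $\mathbb E[\Theta^2\Sigma]\le b\zeta(\chi/\lambda)^{b-1}$. By Cauchy–Schwarz and the identity $\lambda\chi=1-\alpha$,

$$g(b)\ge\frac{b^2(\mathbb E\Theta)^2}{\mathbb E[\Theta^2\Sigma]}\ge b(1-\alpha)^{b-1}\,\frac{\chi^2}{\zeta}.\tag{S9}$$

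Let $b_0=\lfloor n/i\rfloor$. We claim that for all $\lambda\ge0$,

$$\chi^2/\zeta\le g^*\,(1/b_0+e\alpha).\tag{S10}$$

If $\lambda=0$, then $\alpha=1$ and $\chi^2/\zeta=g(1)$, so the claim holds. For $\lambda>0$ there are two cases.

*Case $\alpha>1/b_0$.* Take $b=\lfloor1/\alpha\rfloor\le b_0$, so that $1/(b+1)<\alpha\le1/b$. The function $x(1-x)^{b-1}$ increases on $[0,1/b]$. Hence

$$b\alpha(1-\alpha)^{b-1}\ge\Big(\frac b{b+1}\Big)^b\ge\frac1e ,$$

and (S9) gives $\chi^2/\zeta\le e\alpha g^*$.

*Case $\alpha\le1/b_0$.* Take $b=b_0$. The convex function $(1-x)^{-(b_0-1)}$ equals $1$ at $x=0$ and is at most $e$ at $x=1/b_0$. Its value at $\alpha$ is therefore at most $1+(e-1)b_0\alpha$, and (S9) gives (S10).

Substituting (S10) into (S3) and using (S2),

$$\mathbb EF(V)\le g^*\,(n/b_0+ei).$$

Finally, $n/b_0<2i$, and $n/b_0=i$ when $i$ divides $n$. ∎

## E The Learning Curve

*Proof of Proposition 4.2:* Let $\phi_\omega$, $\omega\in\mathbb Z^d$, be the complex Fourier basis, so that $|\phi_\omega|=1$.

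**Part (a).** Let $E_{j\omega}=\phi_\omega(x_j)$ and $\Lambda=\operatorname{diag}(\Lambda_\omega)$. In the Fourier basis the posterior covariance is

$$\Lambda^{1/2}\big(\mathrm{Id}+\Lambda^{1/2}E^*BE\Lambda^{1/2}\big)^{-1}\Lambda^{1/2}.$$

A positive definite operator satisfies $(A^{-1})_{\omega\omega}\ge1/A_{\omega\omega}$. Therefore

$$\int\hat k(x,x)\,dx\ge\sum_\omega\frac1{\Lambda_\omega^{-1}+(E^*BE)_{\omega\omega}}.\tag{S11}$$

By (2), $\mathbb E(E^*BE)_{\omega\omega}\le\sum_j\pi_j/\bar D_j\le n_{\rm eff}/D_-$. Jensen's inequality proves (a).

**Part (b).** We have

$$\hat k(x,x)=\min_{v\in V_O}\{k(x,x)-2v^\top k_x+v^\top(K+D)v\},$$

which is concave and increasing in $D$. It thus suffices to treat $D=D_+\mathrm{Id}$. In that case $\hat k$ is the exact posterior variance of a centred GP $\sum_\omega f_\omega\phi_\omega$ given the noisy averages of the surviving blocks. Its integral is at most the Bayes risk of any estimator based on those averages.

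Let $o_a$ be the corner of cube $a$, and let $t_1,\dots,t_b\in[0,1/r)^d$ be the pattern. The average over block $a$ is

$$\sum_\omega\gamma_\omega f_\omega\phi_\omega(o_a)+\mathcal N(0,D_+/b),\qquad \gamma_\omega=\frac1b\sum_l\phi_\omega(t_l).$$

Fix $A>1$ and $\delta\in(0,1)$, and put

$$p=ibq^b/D_+,\qquad R=A\,i^{1/(2\nu+d)},\qquad \Omega=\{\omega:|\omega|_\infty\le R\},\qquad T=\sum_{\omega\notin\Omega}\Lambda_\omega .$$

Then $T\le C_1A^{-2\nu}L(p)$, with $C_1$ independent of $A$ and $i$. Since $R=o(r)$, we have $\gamma_\omega\to1$ uniformly on $\Omega$. For large $i$, the functions $(\phi_\omega)_{\omega\in\Omega}$ are also orthonormal under the uniform measure on the corners.

Let $\Gamma$ be the Gram matrix of these functions over the surviving corners, divided by $iq^b$. It has mean $\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm at most $\varrho=|\Omega|/(iq^b)$. For such a sum, the matrix Chernoff bound [14] states that

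$$\Pr\big(\lambda_{\min}(\Gamma)\le1-\delta\big)\le|\Omega|\exp\big(-\delta^2/(2\varrho)\big).$$

Here $1/\varrho$ is of order a positive power of $i$, so this probability is $o(L(p))$. On that event we estimate zero, at a cost $\sum_\omega\Lambda_\omega$.

Otherwise, least squares on the frequencies $\Omega$ returns $\gamma_\omega f_\omega+\eta_\omega+\psi_\omega$. The term $\eta$ comes from the noise and the term $\psi$ from the frequencies outside $\Omega$. Given $O$, the three terms are centred and independent, and

$$\mathbb E\big[|\eta_\omega|^2\,\big|\,O\big]\le\frac1{(1-\delta)p},\qquad \mathbb E\big[\|\psi\|^2\,\big|\,O\big]\le\frac{\#\{\text{surviving blocks}\}}{(1-\delta)\,iq^b}\,T .$$

Multiply coordinate $\omega$ by $\gamma_\omega^{-1}p\Lambda_\omega/(1+p\Lambda_\omega)$, and estimate the frequencies outside $\Omega$ by zero. Since

$$\frac{\Lambda_\omega}{(1+p\Lambda_\omega)^2}+\frac{p\Lambda_\omega^2}{(1+p\Lambda_\omega)^2}=\frac1{\Lambda_\omega^{-1}+p},$$

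the total risk is at most

$$\frac{1+o(1)}{1-\delta}\big(L(p)+T\big)+T+o(L(p)).$$

Let $i\to\infty$, and then $A\to\infty$ and $\delta\to0$. This proves (b).

**Part (c).** By Lemma 3.1, $\hat\mu$ is a function of $O$ and $(y_j)_{j\in J}$. The set $O$ is independent of $f$ and of the clean noise. Given $O$, the risk is therefore at least the integrated variance of the ordinary GP posterior on $J$. By (S11), that variance is at least $L(|J|/\sigma^2)$. The function $L$ is convex and decreasing, and Proposition 5.1 with $I=0$ gives $\mathbb E|J|\le i/\tau$. ∎

## F Label-Dependent Actions

*Proof of Proposition 5.1:* Since $V_O$ is supported on $J$, we have $B\preceq D_0^{-1}\operatorname{diag}(\mathbf 1_J)$. Taking $\pi_j=\Pr(j\in J)$ in (2) gives $n_{\rm eff}\le\mathbb E|J|$.

First let $V$ be deterministic. Following [10], reveal $O$ in the order $1,\dots,n$. Call $j$ *live* if it belongs to the support of $V_{O\cap\{1,\dots,j-1\}}$. Given the past, a live index is an outlier with probability $\epsilon$, and in that case the dimension drops by one. So there are at most $i$ live outliers. Every element of $J$ is a live clean index.

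Consequently $|J|$ is stochastically dominated by the number of failures before the $i$th success in Bernoulli$(\epsilon)$ trials. That number has the law of $\sum_{l\le i}\lfloor Z_l/\tau\rfloor$, where the $Z_l$ are independent standard exponentials. Hence

$$\mathbb Ee^{\theta\tau|J|}\le(1-\theta)^{-i}\qquad(0<\theta<1).$$

The same bound holds whenever $V$ is independent of $O$. The Donsker–Varadhan inequality states that $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ for bounded $Z$. Take $P$ to be the joint law of $(V,O)$, $Q$ the product of its marginals, and $Z=\theta\tau|J|$. Then

$$\tau\,\mathbb E|J|\le\frac{I-i\log(1-\theta)}\theta\le\frac I\theta+\frac i{1-\theta}.$$

The infimum over $\theta$ is $(\sqrt I+\sqrt i)^2$.

For the converse, select each clean index independently with probability $p$, and let $V$ be spanned by the indicator of the selected set. Taking $G=D_0\mathbf 1\mathbf 1^\top$ in (2) gives $n_{\rm eff}\ge\mathbb E|J|=npq$. The mutual information is at most the expected divergence from the conditional law of the selected set to any fixed reference law. With reference law Bernoulli$(p)^{\otimes n}$, a clean index contributes $0$ and an outlier contributes $\log\frac1{1-p}$. Hence $I\le n\epsilon\log\frac1{1-p}$. ∎
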